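# How far can vanilla Lasso be improved for sparse classification under single index models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary single index models with standard Gaussian features, a coefficient vector of effective sparsity $s$, and an unknown link $F$. The guarantees for vanilla Lasso depend on the link only through $\lambda=E[F(Z)Z]$. For each fixed $\lambda\in(0,\sqrt{2/\pi})$ we find the best possible guarantee of this kind, constant included, in the high-dimensional regime where the error tends to zero. The lower bound comes from the unique link of least Fisher information, which solves a pendulum-type equation. One correction step after the Lasso attains the bound without knowledge of $F$ or $\lambda$. Vanilla Lasso with radius $\sqrt s$ never attains it. Its efficiency is $1-(\frac23+o(1))\lambda^6$ for small $\lambda$, and decreases strictly to zero as the labels become noiseless.

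## 1. Introduction

A linear classifier can be trained by logistic regression, by a support vector machine, or simply by least squares on the labels. The last choice is attractive when there are many features, because a single run of the Lasso gives a sparse classifier.

This choice can be justified under the single index model
$$E(y\mid x)=F(x^T\beta^*),$$
where $F$ is unknown. Semiparametric methods estimate $F$ together with $\beta^*$ (Klein and Spady, 1993). With Gaussian features, however, least squares finds the direction of $\beta^*$ while ignoring $F$ (Brillinger, 1982; Li and Duan, 1989). Liu and Jia (2015) therefore proposed vanilla Lasso for sparse classification. Their guarantee involves the link only through $\lambda=E[F(Z)Z]$, where $Z\sim N(0,1)$.

We ask for the best guarantee that any method can give in terms of $\lambda$ alone. We answer this with the exact constant, for standard Gaussian features and fixed $\lambda$, in the asymptotic regime (2.2) below. The answer has two sides.

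- For every $\lambda\in(0,\sqrt{2/\pi})$, a positive fraction of the samples used by vanilla Lasso can be saved, simultaneously for all links with that $\lambda$.
- The largest such fraction is very small unless the labels are nearly noiseless. It is below $0.4\%$ for $\lambda\le0.41$ and below $4.4\%$ for $\lambda\le0.6$.

Section 2 states the main theorem and compares it with earlier work. Section 3 contains the proofs, Section 4 evaluates the bounds numerically, and Section 5 concludes.

## 2. The best guarantee for single index models

Let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, be i.i.d. with
$$x_i\sim N(0,I_p),\qquad E(y_i\mid x_i)=F(x_i^T\beta^*).\tag{2.1}$$
A *link* is any measurable $F:\mathbb R\to[-1,1]$. Put $\lambda(F)=E[F(Z)Z]$. Its largest possible value is $\bar\lambda=\sqrt{2/\pi}$, attained by $F=\operatorname{sign}$. Define
$$\mathcal F_\lambda=\{F:\lambda(F)=\lambda\},\qquad K_s=\{\beta:\|\beta\|_2=1,\ \|\beta\|_1\le\sqrt s\}.$$
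We let $n\to\infty$, with $p$ and $s$ depending on $n$ in any way such that
$$s\ge2,\qquad L:=\log\frac{p}{\sqrt{ns}}\to\infty,\qquad \varepsilon:=\Big(\frac{2sL}{n}\Big)^{1/4}\to0.\tag{2.2}$$

The Fisher information of a link is
$$J(F)=E\frac{F'(Z)^2}{1-F(Z)^2},$$
with $0/0=0$, and $J(F)=\infty$ if $F$ is not locally absolutely continuous. Set
$$I(\lambda)=\inf_{F\in\mathcal F_\lambda}J(F),\qquad I_0(\lambda)=\frac{\lambda^2}{1-\lambda^2},\qquad \mathcal R_n(J)=(\sqrt s-1)\sqrt{\frac{2L}{nJ}}.$$
We will show that for $0<\lambda<\bar\lambda$ the infimum is attained by a unique link $F_\lambda=\sin\theta$. Here $\theta$ is odd and increasing, and for some $\mu=\mu(\lambda)>0$,
$$\theta''(t)-t\,\theta'(t)+\mu t\cos\theta(t)=0.\tag{2.3}$$
Write $\psi_\lambda=F_\lambda'/(1+F_\lambda)$.

*Vanilla Lasso* is any solution of
$$\hat\beta\in\arg\min_\beta\sum_{i=1}^n(y_i-x_i^T\beta)^2\quad\text{s.t. }\|\beta\|_1\le R .$$
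We allow any deterministic radius with $\lambda\sqrt s\le R\le C\sqrt s$, where $C$ is fixed. This includes $R=\sqrt s$, which needs no knowledge of the link.

The *corrected Lasso* $\hat\beta_c$ is computed as follows, where $\eta_\kappa$ denotes coordinatewise soft thresholding at level $\kappa$.

1. Run vanilla Lasso with $R=\sqrt s$ on the first $n_0=\lceil\varepsilon n\rceil$ observations, obtaining $\hat\beta_0$. Put $\hat\lambda=\|\hat\beta_0\|_2$, $u=\hat\beta_0/\hat\lambda$ and $\psi=\psi_{\hat\lambda}$.
2. On the other $m=n-n_0$ observations compute $U_i=y_ix_i^Tu$ and
$$\hat A=\frac1m\sum_i\big(U_i\psi(U_i)-\psi'(U_i)\big),\qquad \hat B=\frac1m\sum_i\psi(U_i)^2,$$
$$\check\beta=u+\frac1{m\hat A}\sum_i\psi(U_i)(y_ix_i-U_iu).$$
3. Put $\hat\kappa=\hat A^{-1}\sqrt{2L\hat B/m}$ and return $\hat\beta_c=\eta_{\hat\kappa}(\check\beta)/\|\eta_{\hat\kappa}(\check\beta)\|_2$.

If a step is undefined or $\hat A\le0$, return a fixed unit vector. The procedure uses $s$, but neither $F$ nor $\lambda$.

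**Theorem 1.** *Assume (2.1) and (2.2). Fix $\lambda\in(0,\bar\lambda)$ and $\gamma\in(0,1)$.*

*(a) Let the link be $F_\lambda$, and let it be known. Taking the infimum over all estimators,*
$$\inf_{\tilde\beta}\sup_{\beta^*\in K_s}P\Big(\|\tilde\beta-\beta^*\|_2^2\ge(1-\gamma)\mathcal R_n(I(\lambda))\Big)\to1 .$$

*(b) The corrected Lasso attains this bound:*
$$\sup_{F\in\mathcal F_\lambda}\sup_{\beta^*\in K_s}P\Big(\|\hat\beta_c-\beta^*\|_2^2>(1+\gamma)\mathcal R_n(I(\lambda))\Big)\to0 .$$

*(c) The normalized vanilla Lasso $\hat\beta/\|\hat\beta\|_2$ satisfies (b) with $I_0(\lambda)$ in place of $I(\lambda)$. For a suitable sequence $\beta^*\in K_s$ and every $F\in\mathcal F_\lambda$, its squared error is at least $(1-\gamma)\mathcal R_n(I_0(\lambda))$ with probability tending to one.*

*(d) The function $\operatorname{eff}(\lambda)=I_0(\lambda)/I(\lambda)$ is continuous and strictly decreasing, with*
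$$1-\operatorname{eff}(\lambda)\sim\tfrac23\lambda^6\quad(\lambda\to0),\qquad \operatorname{eff}(\lambda)\asymp\sqrt{\bar\lambda-\lambda}\quad(\lambda\to\bar\lambda).$$

Multiplying $n$ by a constant changes $L$ only by $O(1)$. Thus, to first order, $\operatorname{eff}(\lambda)\,n$ observations are necessary and sufficient to match the worst-case error of vanilla Lasso with $n$ observations.

**Remark 1.** Plan and Vershynin (2013, 2016) gave upper bounds for unknown links. Plan, Vershynin and Yudovina (2017) proved optimality up to constant factors in noisy models. Exact results are known for the Lasso when $n/p$ converges (Thrampoulidis, Abbasi and Hassibi, 2015), and for the Bayes error with a known link and prior (Luneau, Barbier and Macris, 2020).

The closest work is Taheri, Pedarsani and Thrampoulidis (2020). For a given link, with $n/p$ fixed and no sparsity, they bound the performance of convex losses through the Fisher information of a noisy margin. They find that least squares is nearly the best convex loss for the logistic and probit links. Theorem 1 compares with all estimators, identifies the worst link, and attains the bound uniformly over unknown links, including discontinuous ones.

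At the excluded endpoint $\lambda=\bar\lambda$ the rate itself changes. The optimal uniform recovery error there is $(s/n)^{1/3}$ up to logarithms (Chen, Mazumdar and Yuan, 2026).

**Remark 2.** Theorem 1 of Liu and Jia (2015) asserts that $n\ge C\delta^{-2}s\log(\lambda^2p/2s)$ observations give error $\delta$ on $K_s$. This cannot hold for any estimator. For fixed $s$ and $p=n$ it would give squared error $O(\log n/n)$, whereas (a) forces order $\sqrt{\log n/n}$. The correct power is $\delta^{-4}$, in agreement with Plan, Vershynin and Yudovina (2017). Liu and Jia print the radius $s$ in their Theorem 1 and use $\sqrt s$ in their Theorem 3. Part (a) applies to both choices.

**Remark 3.** The linear model $y=\lambda Z+N(0,1-\lambda^2)$ has Fisher information exactly $I_0(\lambda)$. The gain over the Lasso therefore comes from the labels being binary. Since $F_\lambda$ is smooth and increasing, restricting to such links does not change the answer.

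## 3. Proofs

Let $\varphi$ be the standard normal density. Put $Z=x^T\beta^*$ and $\xi=yZ$, and write $E_G$ for expectation under the link $G$. We repeatedly use
$$E_G\,\xi=\lambda(G),\qquad|\xi|=|Z|.$$
In particular, the mean of an even function of $\xi$ does not depend on the link. Put
$$\sigma^2=1-\lambda^2,\qquad \tau=\sqrt{2L/n},\qquad \mathcal E_\kappa(\beta)=\sum_j\min(\beta_j^2,\kappa^2).$$
Note that $\varepsilon^2=\tau\sqrt s$. The symbols $o_P$ and $O_P$ are uniform over $F\in\mathcal F_\lambda$ and $\beta^*\in K_s$. For vectors they refer to the Euclidean norm.

Several ingredients are classical. Minimizing Fisher information to obtain a saddle point is the idea of Huber (1964). Splitting a function of the margin into an even and a linear part appears in Patrini et al. (2016). The spike prior and the threshold level follow Donoho and Johnstone (1994) and Su and Candès (2016). The correction is a one-step estimator, as in van de Geer et al. (2014) and Eftekhari, Banerjee and Ritov (2021). For exact risks of constrained least squares in linear models, see Han (2022).

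Theorem 1 follows from the next four statements.

**Theorem 2.** *For $0<\lambda<\bar\lambda$, exactly one link $F_\lambda\in\mathcal F_\lambda$ has $J(F_\lambda)=I(\lambda)$. It equals $\sin\theta$, where $\theta$ is an odd solution of (2.3) with $|\theta|<\pi/2$ and $0<\theta'\le\mu\cos\theta$. Both $\mu$ and $I$ are continuous in $\lambda$.*

*The function $\psi=\psi_\lambda$ satisfies $|\psi|+|\psi'|\le C$ and $|\psi''(t)|\le C(1+|t|)$, with $C$ locally uniform in $\lambda$. For every link $G$,*
$$E_G\big[2\big(\xi\psi(\xi)-\psi'(\xi)\big)-\psi(\xi)^2\big]=I(\lambda)+2\mu\cdot\big(\lambda(G)-\lambda\big).\tag{3.1}$$

**Theorem 3.** *Part (d) of Theorem 1 holds. Moreover, if $a>0$ is defined by $\lambda=E[Z\tanh(aZ)]$, then*
$$1+\frac{2\lambda^6}{(1-\lambda^2)(\sqrt3+\lambda)^2}\le\frac1{\operatorname{eff}(\lambda)}\le\frac{a(1-\lambda^2)}{\lambda}.\tag{3.2}$$

**Theorem 4.** *Assume (2.1) and (2.2). Let $F=\tanh H$ be a fixed link, where $H$ is nonconstant and has a bounded continuous derivative. Then the conclusion of Theorem 1(a) holds for $F$, with $J(F)$ in place of $I(\lambda)$.*

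**Theorem 5.** *Under the assumptions of Theorem 1,*
$$\Big\|\frac{\hat\beta}{\|\hat\beta\|_2}-\beta^*\Big\|_2^2=\mathcal E_{\tau/\sqrt{I_0(\lambda)}}(\beta^*)+o_P(\varepsilon^2),$$
$$\|\hat\beta_c-\beta^*\|_2^2\le\mathcal E_{\tau/\sqrt{I(\lambda)}}(\beta^*)+o_P(\varepsilon^2).$$

We first deduce Theorem 1. By Theorem 2, $H=\operatorname{artanh}F_\lambda$ has derivative $\theta'/\cos\theta\in(0,\mu]$. So Theorem 4 gives (a), and Theorem 3 gives (d).

For $x,\kappa\in[0,1]$ we have $\min(x^2,\kappa^2)\le\kappa x(1-x+\kappa)$. This is clear if $x\le\kappa$, and otherwise it reads $(x-\kappa)(1-x)\ge0$. Summing over coordinates gives
$$\mathcal E_\kappa(\beta)\le\kappa(\sqrt s-1)+\kappa^2\sqrt s\qquad(\beta\in K_s).$$
Now let $\kappa=\tau/\sqrt J$ with $J$ fixed, and let $k=\lfloor(\sqrt s-1)/\kappa\rfloor$. The vector with $k$ entries equal to $\kappa$, one entry $\sqrt{1-k\kappa^2}$, and all other entries zero lies in $K_s$. It has $\mathcal E_\kappa\ge k\kappa^2$. Hence
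$$\sup_{\beta\in K_s}\mathcal E_{\tau/\sqrt J}(\beta)\sim\mathcal R_n(J)\asymp\varepsilon^2,$$
and Theorem 5 gives (b) and (c). ∎

### 3.1 Proof of Theorem 2

*Step 1: construction.* Fix $\mu>0$. Minimize
$$\int_0^\infty(\theta'^2-2\mu t\sin\theta)\,\varphi\,dt$$
over locally absolutely continuous $\theta$ on $[0,\infty)$ with $\theta(0)=0$. Replacing $\theta$ by $\min(|\theta|,\pi/2)$ does not increase the functional.

Along a minimizing sequence the derivatives are bounded in $L^2(\varphi)$. Pass to a subsequence along which they converge weakly, so that the functions converge pointwise. Lower semicontinuity and dominated convergence give a minimizer with values in $[0,\pi/2]$.

Perturb this minimizer by functions that vanish at $0$ and have a bounded, compactly supported derivative. The first-order condition and Fubini's theorem give
$$\theta'(t)\varphi(t)=\mu\int_t^\infty z\cos\theta(z)\,\varphi(z)\,dz,\qquad t\ge0.\tag{3.3}$$

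From now on let $\theta:[0,\infty)\to[0,\pi/2]$ be *any* solution of (3.3) with $\theta(0)=0$. It is smooth and nondecreasing. Since $\int_t^\infty z\varphi(z)\,dz=\varphi(t)$, it satisfies $\theta'\le\mu\cos\theta$. Thus $\operatorname{artanh}(\sin\theta)$ has derivative
$$v:=\theta'/\cos\theta\le\mu$$
as long as $\theta<\pi/2$. So $\theta$ never reaches $\pi/2$, and (3.3) then gives $v>0$.

Differentiating (3.3) gives (2.3). Since $\theta(0)=\theta''(0)=0$, the odd extension of $\theta$ solves (2.3) on $\mathbb R$. Integrating (3.3) by parts gives, for $t>0$,
$$(\mu-v(t))\cos\theta(t)\,\varphi(t)=\mu\int_t^\infty\theta'\sin\theta\;\varphi\,dz\le\mu^2\cos\theta(t)\,\frac{\varphi(t)}t .$$
As $v$ is even, $|t(\mu-v)|\le\mu^2$ on $\mathbb R$.

Put $F=\sin\theta$. Then $F'=v(1-F^2)$ and $\psi:=F'/(1+F)=v(1-F)$. Equation (2.3) gives
$$v'=v^2F-t(\mu-v),\qquad \psi'=-(1-F)\big(v^2+t(\mu-v)\big).$$
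Hence $\psi$, $\psi'$ and $v'$ are bounded. One more differentiation gives $|\psi''|\le C(1+|t|)$. All these bounds are locally uniform in $\mu$.

*Step 2: the saddle identity.* The formula for $\psi'$ gives $t\psi-\psi'=(1-F)(\mu t+v^2)$. Therefore
$$2(t\psi-\psi')-\psi^2=2\mu t+\big[v^2(1-F^2)-2\mu tF\big].$$
The bracket is an even function with Gaussian mean $J(F)-2\mu\lambda(F)$. So for every link $G$,
$$E_G\big[2(\xi\psi(\xi)-\psi'(\xi))-\psi(\xi)^2\big]=J(F)+2\mu\big(\lambda(G)-\lambda(F)\big).\tag{3.4}$$

*Step 3: minimality.* Suppose $J(G)<\infty$, and put $\ell_G=G'(Z)/(1+yG(Z))$. Since $G'=0$ almost everywhere on $\{|G|=1\}$, we have $E_G\ell_G^2=J(G)$. If $f$ and $f'$ grow at most polynomially, Gaussian integration by parts gives
$$E_G[\xi f(\xi)-f'(\xi)]=\tfrac12\sum_{y=\pm1}E[G'(Z)f(yZ)]=E_G[\ell_Gf(\xi)].\tag{3.5}$$
Taking $f=\psi$ and using (3.4), we get
$$J(G)=J(F)+2\mu\big(\lambda(G)-\lambda(F)\big)+E_G\big(\ell_G-\psi(\xi)\big)^2.\tag{3.6}$$

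Suppose the last term vanishes. Then $G'(z)=(1+yG(z))\psi(yz)$ for almost every $z$ and both values of $y$. This gives $(1+G)(1-F)=(1-G)(1+F)$, that is, $G=F$.

Thus $F$ is the unique minimizer of $J(G)-2\mu\lambda(G)$. In particular, the solution of (3.3) is unique. Call it $\theta_\mu$.

*Step 4: matching $\lambda$.* Let $\Lambda(\mu)=\lambda(\sin\theta_\mu)$. If $\mu_j\to\mu$, the functions $\theta_{\mu_j}$ are uniformly Lipschitz, and every subsequential limit solves (3.3). By uniqueness they converge to $\theta_\mu$, so $\Lambda$ is continuous.

By (2.3), different values of $\mu$ give different links. Applying (3.6) in both directions and adding gives $(\mu'-\mu)(\Lambda(\mu')-\Lambda(\mu))>0$ for $\mu\ne\mu'$.

Next, $0<\Lambda(\mu)=EF'(Z)\le\mu$. Also, (3.6) gives $\Lambda(\mu)\ge\lambda(G)-J(G)/(2\mu)$. Taking $G(t)=\tanh(at)$ with $a$ large shows that $\Lambda(\mu)\to\bar\lambda$ as $\mu\to\infty$. So $\Lambda$ is a homeomorphism from $(0,\infty)$ onto $(0,\bar\lambda)$.

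Take $\mu=\Lambda^{-1}(\lambda)$. Then (3.6) identifies $F$ as the unique minimizer of $J$ on $\mathcal F_\lambda$, and (3.4) becomes (3.1). Finally, (3.6) gives $I$ a supporting line at every point. So $I$ is convex, and hence continuous. ∎

### 3.2 Proof of Theorem 3

*The lower bound in (3.2).* Work under $F_\lambda$, for which $\ell_{F_\lambda}=\psi(\xi)$. Let $\psi_0(t)=\lambda(1-\lambda t)/\sigma^2$. Then $E\psi_0(\xi)^2=I_0(\lambda)$ and $t-\psi_0(t)=(t-\lambda)/\sigma^2$. By (3.5),
$$E[(\psi-\psi_0)(\xi)f(\xi)]=\sigma^{-2}E[(\xi-\lambda)f(\xi)-\sigma^2f'(\xi)].\tag{3.7}$$
The right side vanishes for affine $f$, and in particular for $f=\psi_0$. Hence
$$I(\lambda)-I_0(\lambda)=E(\psi-\psi_0)(\xi)^2 .$$

Now take $f(t)=t^3-3t+\lambda(t^2-1)$, chosen so that $(t-\lambda)f(t)$ has no cubic term. From $E\xi=\lambda$, $E\xi^2=1$ and $E\xi^4=3$ we get
$$E[(\xi-\lambda)f(\xi)]=Ef'(\xi)=2\lambda^2 .$$
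So (3.7) equals $2\lambda^4/\sigma^2$. Since $|\xi|=|Z|$, the triangle inequality gives $\|f(\xi)\|_{L^2}\le\sqrt6+\sqrt2\lambda$. By Cauchy–Schwarz,
$$I(\lambda)-I_0(\lambda)\ge\frac{2\lambda^8}{\sigma^4(\sqrt3+\lambda)^2}.$$
Dividing by $I_0(\lambda)$ proves the lower bound.

*The upper bound in (3.2).* For $G_a(t)=\tanh(at)$, the value $\lambda(G_a)$ increases continuously from $0$ to $\bar\lambda$. Moreover,
$$\lambda(G_a)=aE\operatorname{sech}^2(aZ),\qquad J(G_a)=a\lambda(G_a).$$
Thus $I(\lambda)\le a\lambda$, as claimed.

*Small $\lambda$.* The Taylor expansion of $\operatorname{sech}^2$ gives
$$\lambda/a=1-a^2+2a^4-\tfrac{17}3a^6+O(a^8),\qquad 1-\lambda^2=1-a^2+2a^4-5a^6+O(a^8).$$
So both bounds in (3.2) equal $1+(\frac23+o(1))\lambda^6$.

*$\lambda$ near $\bar\lambda$.* For any odd $G\in\mathcal F_\lambda$,
$$\Delta:=\bar\lambda-\lambda=2\int_0^\infty t(1-G(t))\varphi(t)\,dt .$$
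With $G=G_a$ this gives $\Delta\le Ca^{-2}$, and hence $I(\lambda)\le a\le C\Delta^{-1/2}$.

For the converse, put $t_0=\sqrt{3\Delta/\varphi(1)}$ and take $\Delta$ so small that $t_0\le1$. If $F_\lambda(t_0)\le1/2$, monotonicity would give $\Delta\ge\varphi(1)t_0^2/2>\Delta$. So $\theta(t_0)>\pi/6$. By Cauchy–Schwarz,
$$I(\lambda)=E\theta'(Z)^2\ge\varphi(1)(\pi/6)^2/t_0\ge c\Delta^{-1/2}.$$

*Monotonicity.* We use the inequality of Stam (1959). For independent variables with smooth densities and finite location Fisher information $\mathcal I$, it states that
$$1/\mathcal I(V_1+V_2)\ge1/\mathcal I(V_1)+1/\mathcal I(V_2).$$

Under a smooth odd link $G$ with $|G|<1$, the margin $\xi$ has density $\varphi(1+G)$ and location score $\ell_G-\xi$. So $\mathcal I(\xi)$ and $J(G)$ are finite together. In that case (3.5) with $f(t)=t$ gives $E_G[\xi\ell_G]=0$, and hence $\mathcal I(\xi)=1+J(G)$.

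Let $0<\rho<1$, and let $W$ be an independent standard normal variable. Under $F_\lambda$, replace $Z$ by $\rho Z+\sqrt{1-\rho^2}W$. The link of the new pair is $G(t)=EF_\lambda(\rho t+\sqrt{1-\rho^2}W)$, which is smooth, odd and in $\mathcal F_{\rho\lambda}$. Its margin has the law of $\rho\xi+\sqrt{1-\rho^2}W$. Therefore
$$\frac1{1+I(\rho\lambda)}\ge\frac1{1+J(G)}\ge\frac{\rho^2}{1+I(\lambda)}+1-\rho^2 .$$
This says that $c(\lambda)=I(\lambda)/[\lambda^2(1+I(\lambda))]$ is nondecreasing. Also $c>1$, because $I>I_0$. Hence
$$\operatorname{eff}(\lambda)=1-\frac{1-1/c(\lambda)}{1-\lambda^2}$$
is strictly decreasing. It is continuous by Theorem 2. ∎

### 3.3 Proof of Theorem 4

Write $J=J(F)$, and set
$$\kappa=(1-\gamma)\tau/\sqrt J,\qquad k=\lfloor(\sqrt s-1)/\kappa\rfloor,\qquad M=\lfloor(p-1)/k\rfloor .$$
By (2.2), $k\to\infty$, $k\kappa^2\to0$ and $k=o(\sqrt{ns})$. So $M\ge e^L$ for large $n$.

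Choose $k$ disjoint blocks of size $M$ in $\{2,\dots,p\}$. Draw independent indices $j_1,\dots,j_k$, one uniformly from each block, and put
$$\beta^*=\sqrt{1-k\kappa^2}\,e_1+\kappa\sum_{l=1}^ke_{j_l}\in K_s .$$

Fix a block $\mathcal B$ and condition on the indices in all other blocks. Let $P_j$ be the law of the data when the index in $\mathcal B$ is $j$. Let $P_0$ be the law when the spike in $\mathcal B$ is deleted from $\beta^*$.

Under $P_j$, the log likelihood ratio $\log(dP_j/dP_0)$ is a sum of $n$ i.i.d. terms. The $i$th term is at most $2\|H'\|_\infty\kappa|x_{ij}|$ in absolute value. So the variance of the sum is $O(n\kappa^2)=O(L)$.

To find the mean, let $Z_1,Z_2$ be independent standard normal variables, and put
$$H_0=H(\sqrt{1-\kappa^2}Z_1),\qquad H_1=H(\sqrt{1-\kappa^2}Z_1+\kappa Z_2).$$
The label probabilities have the form $e^{yH}/(2\cosh H)$. By Taylor's formula for $\log\cosh$, one term has mean
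$$\tfrac12E\big[\operatorname{sech}^2(\bar H)(H_1-H_0)^2\big],$$
where $\bar H$ lies between $H_0$ and $H_1$. By dominated convergence this is $\kappa^2(J/2+o(1))$. So the sum has mean $((1-\gamma)^2+o(1))L$, and Chebyshev's inequality gives
$$P_j\big(\log(dP_j/dP_0)>(1-\gamma)L\big)\to0 .$$
The convergence is uniform in $j$, in the block and in the conditioning.

Given an estimator $\tilde\beta$, define the events
$$D_j=\{\|\tilde\beta_{\mathcal B}-\kappa e_j\|_2<(1-\gamma)\kappa\},\qquad j\in\mathcal B.$$
On $D_j$ we have $\tilde\beta_j>\gamma\kappa$, and at most $\gamma^{-2}$ other coordinates in $\mathcal B$ exceed $\gamma\kappa$. So at most $1+\gamma^{-2}$ of these events occur together. Therefore
$$\frac1M\sum_{j\in\mathcal B}P_j(D_j)\le o(1)+\frac{e^{(1-\gamma)L}}M\sum_{j\in\mathcal B}P_0(D_j)\le o(1)+(1+\gamma^{-2})e^{-\gamma L}\to0 .$$

By Markov's inequality, with probability tending to one under the prior, at least $(1-\gamma)k$ blocks have squared error at least $(1-\gamma)^2\kappa^2$. This holds uniformly in $\tilde\beta$. The total squared error is then at least
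$$(1-\gamma)^3k\kappa^2\sim(1-\gamma)^4\mathcal R_n(J).$$
Since $\gamma$ is arbitrary, the theorem follows. ∎

### 3.4 Proof of Theorem 5

Put $q=\sqrt{2L}$, $N=\lceil\sqrt{ns}\rceil$ and $S=\{j:|\beta_j^*|>n^{-1/2}\}$. Then
$$|S|\le N,\qquad \|\beta^*_{S^c}\|_2^2\le\sqrt{s/n}\le N/n=o(\varepsilon^2).$$
For $g\sim N(0,I_p)$, the bound $\varphi(q+z)\le e^{-L}\varphi(z)$ for $z\ge0$ gives $E\|\eta_q(g)\|_2^2\le pe^{-L}\le N$. Hence
$$\|\beta^*_{S^c}\|_2+n^{-1/2}\big(\|g_S\|_2+\|\eta_q(g)\|_2\big)=o_P(\varepsilon).\tag{3.8}$$

We also need the following fact. If $0\le\kappa=O_P(\tau)$, then
$$b=\eta_\kappa(\beta^*)+o_P(\varepsilon)\quad\Longrightarrow\quad\big\|b/\|b\|_2-\beta^*\big\|_2^2=\mathcal E_\kappa(\beta^*)+o_P(\varepsilon^2).\tag{3.9}$$
Indeed, $d=\beta^*-\eta_\kappa(\beta^*)$ satisfies
$$\mathcal E_\kappa(\beta^*)=\|d\|_2^2\le d^T\beta^*\le\kappa\sqrt s=O_P(\varepsilon^2).$$
So $\|b\|_2=1+o_P(\varepsilon)$, and normalization moves $b$ by $o_P(\varepsilon)$.

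*Vanilla Lasso.* Let $X$ be the design matrix and put $\zeta=y-\lambda X\beta^*$. Then $E\zeta_i^2=\sigma^2$ and $E[\zeta_ix_i^T\beta^*]=0$, and all moments of $\zeta_i$ are bounded uniformly in $F$. The part of $X$ orthogonal to $\beta^*$ is independent of $\zeta$. After adding an independent normal coordinate along $\beta^*$, we can therefore write
$$X^T\zeta/n=\hat\sigma g/\sqrt n+O_P(n^{-1/2}),$$
where $g\sim N(0,I_p)$ and $\hat\sigma=\|\zeta\|_2/\sqrt n=\sigma+o_P(1)$.

Let $T=\{h:\|h\|_1\le R+\sqrt s,\ \|h\|_2\le2\varepsilon\}$. Since $|g^Th|\le q\|h\|_1+\|\eta_q(g)\|_2\|h\|_2$, we have $E\sup_T|g^Th|=O(\sqrt n\,\varepsilon^2)$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for a standard Gaussian matrix $X$ and any set $T$,
$$E\sup_{h\in T}\big|\|Xh\|_2-\sqrt n\|h\|_2\big|\le C\,E\sup_{h\in T}|g^Th| .$$
Consequently, uniformly over $h=b-\lambda\beta^*\in T$,
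$$Q(b):=\frac{\|y-Xb\|_2^2-\|\zeta\|_2^2}{2n}=\frac12\|h\|_2^2-\frac{\sigma}{\sqrt n}g^Th+o_P(\varepsilon^2).$$

Let $b_0=\eta_{\sigma\tau}(\lambda\beta^*)$ and $h_0=b_0-\lambda\beta^*$. Then $\|b_0\|_1\le R$, $\|h_0\|_2\le\varepsilon$ and $g^Th_0=O_P(\varepsilon)$. For large $n$, the vector $b_0$ is supported in $S$. Uniformly over feasible $b=b_0+d$ with $\|d\|_2\le\varepsilon$,
$$Q(b)=\frac12\|h_0\|_2^2+\frac12\|d\|_2^2+h_0^Td-\frac\sigma{\sqrt n}g^Td+o_P(\varepsilon^2).\tag{3.10}$$

The vector $-h_0/(\sigma\tau)$ is a subgradient of the $\ell_1$ norm at $b_0$, and $h_0=-\lambda\beta^*$ on $S^c$. Together with (3.8), this gives
$$h_0^Td\ge-\sigma\tau(\|b_S\|_1-\|b_0\|_1)-o(\varepsilon^2),\qquad g^Td/\sqrt n\le\tau\|b_{S^c}\|_1+o_P(\varepsilon^2).$$
Set $Q_0=\frac12\|h_0\|_2^2-\sigma\tau(R-\|b_0\|_1)$. We obtain
$$Q(b)\ge Q_0+\tfrac12\|d\|_2^2-o_P(\varepsilon^2).\tag{3.11}$$

Next we find a feasible point near $b_0$ that nearly attains $Q_0$. Take $N$ disjoint blocks of $\lfloor p/N\rfloor=e^{L+O(1)}$ coordinates. Let $d_1$ have the entry $(R-\|b_0\|_1)/N$ at the maximizer of $g$ in each block, and zeros elsewhere. Then $b_1=b_0+d_1$ is feasible, and $\|d_1\|_2^2\le R^2/N=o(\varepsilon^2)$.

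Each block maximum has mean $q(1+o(1))$ and variance at most one. Hence
$$g^Td_1/\sqrt n=\tau(R-\|b_0\|_1)+o_P(\varepsilon^2),$$
and (3.10) gives $Q(b_1)=Q_0+o_P(\varepsilon^2)$.

Fix $c\in(0,1)$. By (3.11), with probability tending to one, every feasible point at distance $c\varepsilon$ from $b_0$ has larger loss than $b_1$. By convexity, every minimizer then lies within distance $c\varepsilon$ of $b_0$. Thus
$$\hat\beta/\lambda=\eta_{\sigma\tau/\lambda}(\beta^*)+o_P(\varepsilon).\tag{3.12}$$
Since $\sigma/\lambda=I_0(\lambda)^{-1/2}$, the first assertion follows from (3.9).

*Corrected Lasso.* Let $L_0$ and $\varepsilon_0$ be the quantities in (2.2) for the sample size $n_0$. Then $L\le L_0\le L+\frac12\log(1/\varepsilon)$, and so $\varepsilon_0^4\le\varepsilon^3(1+\log(1/\varepsilon))$. Thus (2.2) holds for the first sample, and $\varepsilon_0^2=o(\varepsilon)$. By (3.12),
$$\hat\lambda=\lambda+o_P(1),\qquad\|u-\beta^*\|_2=O_P(\varepsilon_0).$$

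Condition on the first sample. We may assume that $\rho=u^T\beta^*\ge0$ and that $\hat\lambda$ lies in a fixed compact subset of $(0,\bar\lambda)$. Put
$$A=E_F[\xi\psi(\xi)-\psi'(\xi)],\qquad B=E_F\,\psi(\xi)^2 .$$
Apply (3.1) at $\hat\lambda$, with $G$ equal to the true link. It gives
$$2A-B=I(\hat\lambda)+2\mu(\hat\lambda)(\lambda-\hat\lambda)=I(\lambda)+o_P(1).\tag{3.13}$$
In particular, $A$ is bounded away from zero with probability tending to one.

Write $\beta^*=\rho u+ru'$, where $u'\perp u$ is a unit vector and $r=\sqrt{1-\rho^2}=O_P(\varepsilon_0)$. For a fresh observation,
$$yx=Uu+Vu'+w,\qquad U=\rho\xi+rW,\qquad V=r\xi-\rho W .$$
Here $W\sim N(0,1)$, the vector $w$ is standard Gaussian on $\{u,u'\}^\perp$, and $\xi,W,w$ are independent.

We have $|U-\xi|\le r(|\xi|+|W|)$. Integration by parts in $W$ and the bounds on $\psi$ in Theorem 2 give
$$E[\psi(U)V]=rE[\xi\psi(U)-\rho\psi'(U)]=r(A+O(r)).$$
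The same bounds and Chebyshev's inequality give
$$\hat A=A+O_P(r+m^{-1/2}),\qquad \hat B=B+O_P(r+m^{-1/2}).$$
So the coefficient of $u'$ in $\check\beta$ is $r+O_P(r^2+m^{-1/2})$. The coefficient of $u$ is $1=\rho+O(r^2)$.

Given all the pairs $(U_i,V_i)$, the vector $m^{-1}\sum_i\psi(U_i)w_i$ is a centered Gaussian vector with variance $\hat B/m$ in each direction of $\{u,u'\}^\perp$. Adding two independent normal coordinates, we obtain $g\sim N(0,I_p)$ such that
$$\check\beta=\beta^*+(\hat\kappa/q)\,g+o_P(\varepsilon).$$

By (3.13),
$$\hat A^2/\hat B\ge2\hat A-\hat B=I(\lambda)+o_P(1).$$
Hence $\hat\kappa\le(1+o_P(1))\,\tau/\sqrt{I(\lambda)}$, and in particular $\hat\kappa/q=O_P(n^{-1/2})$.

Soft thresholding is 1-Lipschitz. Comparing $\check\beta$ with $\beta^*$ on $S$, and with $(\hat\kappa/q)g$ on $S^c$, we get
$$\|\eta_{\hat\kappa}(\check\beta)-\eta_{\hat\kappa}(\beta^*)\|_2\le\frac{\hat\kappa}q\big(\|g_S\|_2+\|\eta_q(g)\|_2\big)+2\|\beta^*_{S^c}\|_2+o_P(\varepsilon).$$
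This is $o_P(\varepsilon)$ by (3.8). By (3.9), the squared error of $\hat\beta_c$ is $\mathcal E_{\hat\kappa}(\beta^*)+o_P(\varepsilon^2)$.

Finally, $\mathcal E_\kappa$ is nondecreasing in $\kappa$, and $\mathcal E_{c\kappa}\le c^2\mathcal E_\kappa$ for $c\ge1$. The bound on $\hat\kappa$ now gives the second assertion. ∎

## 4. Numerical illustration

The efficiency can be bounded without simulation, because (3.2) involves only one Gaussian integral. Using $E\operatorname{sech}^2(Z/2)\approx0.8265$ and $E\operatorname{sech}^2Z\approx0.6057$, we obtain:

| $a$ | $\lambda$ | lower bound on $\operatorname{eff}(\lambda)$ | upper bound on $\operatorname{eff}(\lambda)$ |
|---|---|---|---|
| $1/2$ | $0.413$ | $0.996$ | $0.998$ |
| $1$ | $0.606$ | $0.956$ | $0.973$ |

The first row has the value of $\lambda$ given by logistic regression with a coefficient vector of unit norm. Since the efficiency is decreasing, each lower bound also holds for all smaller $\lambda$. This gives the percentages quoted in the introduction. Almost all of the fall from efficiency one to efficiency zero takes place between $\lambda=0.6$ and $\bar\lambda\approx0.798$.

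## 5. Conclusions

For standard Gaussian features, in the regime (2.2), the minimax squared error over effectively sparse directions and links with a fixed $\lambda\in(0,\bar\lambda)$ is asymptotically
$$(\sqrt s-1)\sqrt{\frac{2L}{nI(\lambda)}}.$$
One correction step attains it. Vanilla Lasso has the same worst-case error with $I(\lambda)$ replaced by the strictly smaller number $\lambda^2/(1-\lambda^2)$. The difference is negligible for weak signals and unbounded near the noiseless endpoint.

These are worst-case statements over $\mathcal F_\lambda$, and a particular link may allow a larger gain. We have not treated correlated features, or values of $\lambda$ that approach an endpoint as $n$ grows.
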